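# On-line histograms for Radon–Nikodym derivatives: the gain from nonembedded partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the Radon–Nikodym derivative of two mean measures on the unit cube of $\mathbb R^d$ by a histogram that counts each observation once, on the partition into equal cubes in use when it arrives. We assume a twice continuously differentiable derivative, polynomial strong mixing and conditions on the moments up to order three. If the partitions change at a suitable pace, the truncated quadratic risk is $O(n^{-3/(d+3)})$, against $n^{-2/(d+2)}$ for the ordinary histogram. The bias constant involves the gradient only on rational hyperplanes, weighted by the inverse cube of the denominator. For a nonconstant density and independent data, no deterministic choice of such partitions and of weights summing to one improves this order, and embedded partitions cannot improve on the ordinary one. With another pace, the error at a random point attains the kernel rate up to a logarithmic factor. Given the point, its limit is the sum of a gaussian and a Cauchy variable.

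AMS Classification: 62G05, 62G20, 11K50

## 1 Introduction

Density estimation, regression and the estimation of thinning functions are all instances of estimating $f=d\mu/d\nu$, where $\mu$ and $\nu$ are the means of two random measures $\eta$ and $\xi$; see Jacob, Oliveira [9]. Bensaïd, Oliveira [2] study the histogram estimator of $f$ for strong mixing samples. They recommend histograms for data arriving in real time, while conceding rates slower than those of kernels. To have cells of equal size that do not shrink too quickly, they use nonembedded partitions, and they treat the lack of embedding as a technical obstacle.

Their estimator evaluates the whole sample on the latest partition, so old observations must be kept and recounted. We ask what happens if each observation is counted once and then discarded. One might expect a loss, since most data are then recorded on obsolete partitions. In fact the rate improves, and the lack of embedding is the reason.

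To be precise, let $B=[0,1)^d$, let $\lambda$ be the Lebesgue measure, and let $\Pi_k$ be the partition of $B$ into $k^d$ equal half-open cubes. Denote by $I_k(s)$ the cell containing $s$. Given positive integers $n_1,n_2,\ldots$, record the first $n_1$ pairs $(\xi_t,\eta_t)$ on $\Pi_1$, the next $n_2$ on $\Pi_2$, and so on. Write $k(t)$ for the index in use at time $t$, and $K=k(n)$. The *on-line histogram* is

$$f_n(s)=\frac{U_n(s)}{D_n(s)}=\frac{\sum_{t=1}^n\eta_t(I_{k(t)}(s))}{\sum_{t=1}^n\xi_t(I_{k(t)}(s))},\tag{1}$$

with $f_n(s)=0$ if $D_n(s)=0$. It requires $O(K^{d+1})$ counters. Two examples are the following.

- Density estimation: $\xi_t=\lambda$ and $\eta_t=\delta_{X_t}$.
- Regression: $\xi_t=\delta_{X_t}$ and $\eta_t=Y_t\delta_{X_t}$, with $Y_t\ge0$. Then (1) is a semirecursive partitioning estimate. The consistency of such estimates is treated in Györfi, Kohler, Krzyżak, Walk [7, Chapter 24].

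We know of no earlier rate for (1) beyond the quadratic risk $n^{-2/(d+2)}$ of ordinary histograms. Under the smoothness, moment and mixing assumptions of Section 2, Theorem 3.1 gives the exact asymptotic truncated risk. It is $O(n^{-3/(d+3)})$ for $n_k=\lceil ck^{d+2}\rceil$. When $d=1$, the familiar functional $\int f'^2$ is replaced by

$$\sideset{}{'}\sum_{p/q}\frac{f'(p/q)^2}{q^3}.$$

Here and below, $\sum'$ runs over the reduced fractions in $[0,1]$, with the terms at $0$ and $1$ halved. Theorem 3.2 shows, for independent density estimation, that this order is optimal and is out of reach for embedded partitions. Section 4 treats the pointwise error.

Averaging histograms is a known way of reducing bias. Scott [13] uses shifted grids, while Arlot, Genuer [1] and Mourtada, Gaïffas, Scornet [12] use random partitions. These constructions can reach the kernel risk $n^{-4/(d+4)}$ away from the boundary, and the exponent $3/(d+3)$ appears in [12] as a boundary effect. The partitions in (1) are neither shifted nor random. The cancellation comes from the equidistribution of $ks_i$ modulo one, and every rational hyperplane acts as a boundary. Our results therefore also hold on interior boxes.

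The Cauchy component in Section 4 goes back to Kesten [10], who considered sums of fractional parts with a random starting point. Dolgopyat, Sarig [5] randomize the number of terms instead. We need a weighted sum with neither randomization, so we include a proof. Its general plan, isolating resonant frequencies and proving a Poisson limit for them, is classical; see Dolgopyat, Fayad [4] and, for the use of continued fractions, Borda, Frühwirth, Hauke [3].

## 2 Assumptions and auxiliary results

Let $Z_t=(\eta_t,\xi_t)^\top$, $t\in\mathbb Z$, be a strictly stationary sequence of pairs of nonnegative random measures on $B$, with strong mixing coefficients $\alpha_j$. Except in Theorem 3.2, we assume the following.

**(F)** $\nu=g\lambda$ and $\mu=f\nu$, where $g$ is positive and Lipschitz on $\overline B$ and $f\in C^2(\overline B)$.

**(M)** There are $2\times2$ matrix valued functions $c_j,\gamma_j$, $j\in\mathbb Z$, such that for Borel sets $E,E'\subset B$,

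$$\operatorname{Cov}(Z_0(E),Z_j(E'))=\int_{E\times E'}c_j\,d(\lambda\otimes\lambda)+\int_{E\cap E'}\gamma_j\,d\lambda .$$

The function $\sum_j|c_j|$ is bounded, each $\gamma_j$ is continuous on $\overline B$, and $\sum_j|\gamma_j|$ converges uniformly.

**(D)** $\alpha_j=O(j^{-2d-6})$, and $\mathrm E|Z_0(I)|^3\le C\lambda(I)$ for all cubes $I\subset B$.

**(S)** $k(n_k/n_{k-1}-1)\to d+1+\rho$ for some $\rho\ge1$.

Condition **(M)** is the decomposition (M1) of [2], written for covariances, and the moment bound follows from the assumptions of Theorem 4.1 there. We have not optimized the mixing rate. Put

$$\Gamma=\sum_j\gamma_j,\qquad \sigma^2=g^{-2}\,(1,-f)\,\Gamma\,(1,-f)^\top,\qquad \widetilde f_n=\frac{\mathrm EU_n}{\mathrm ED_n}.$$

By **(S)**, $V_k=n_k/k^{d+1}$ is eventually increasing and regularly varying with index $\rho$. Karamata's theorem gives

$$n\sim\frac{K^{d+2}V_K}{\rho+d+2},\qquad H_n:=\sum_{t=1}^nk(t)^{-d}\sim\frac{K^2V_K}{\rho+2}\sim\frac{\rho+d+2}{\rho+2}\,\frac n{K^d}.\tag{2}$$

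Set $v_k=V_k/V_K$ for $1\le k\le K$, and $v_0=0$. For large $K$ these numbers lie in $[0,1]$ and have bounded total variation, and $\max_k|v_k-(k/K)^\rho|\to0$. Finally, define

$$\psi(x)=x-\lfloor x\rfloor-\tfrac12,\qquad R_K(x)=\sum_{k=1}^Kv_k\,\psi(kx).$$

We first express the bias through $R_K$.

**Lemma 2.1** *Uniformly in $s\in B$,*

$$\widetilde f_n(s)-f(s)=-\frac{\rho+2+o(1)}{K^2}\sum_{i=1}^d\partial_if(s)R_K(s_i)+O(K^{-2}).$$

*In particular, $\widetilde f_n\to f$ uniformly.*

Proof : The centre of $I_k(s)$ has coordinates $s_i-\psi(ks_i)/k$. Hence, by **(F)**,

$$\int_{I_k(s)}(f-f(s))\,g\,d\lambda=-\frac{g(s)}{k^{d+1}}\sum_i\partial_if(s)\psi(ks_i)+O(k^{-d-2}).$$

Multiply by $n_k$ and sum over $k\le K$. The remainders add up to $O(\sum_kV_k/k)=O(V_K)$. The observations missing from the last stage also account for $O(V_K)$. Now divide by $\mathrm ED_n(s)=(g(s)+o(1))H_n$ and use (2). The last assertion follows from $|R_K|\le K$. ■

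The random part is handled by Bernstein's blocks.

**Lemma 2.2** *For every $s\in B$, $H_n^{1/2}(f_n(s)-\widetilde f_n(s))$ converges in distribution to $N(0,\sigma^2(s))$. Moreover, uniformly on $B$,*

$$\mathrm E\min\{1,(f_n-f)^2\}=(1+o(1))(\widetilde f_n-f)^2+\frac{\sigma^2+o(1)}{H_n}.\tag{3}$$

*If $\xi_0$ is deterministic, (3) also holds without truncation.*

Proof : By compactness, uniformity follows if we argue along arbitrary subsequences and points $s^{(n)}\to s\in\overline B$. Fix $b\in\mathbb R^2$ and let $Y_t$ be $b^\top Z_t(I_{k(t)}(s^{(n)}))$ minus its mean. All cells used from time $t$ on lie in one cube of side $2/k(t)$. So **(M)** gives, for $j\ge0$,

$$\sum_{u\ge t+j}|\operatorname{Cov}(Y_t,Y_u)|\le Ck(t)^{-2d}+\epsilon_jk(t)^{-d},\qquad\epsilon_j\to0.\tag{4}$$

The first term bounds the contribution of all the functions $c_j$, and its sum over $t\le n$ is $o(H_n)$. For fixed $j$, we have $k(t+j)=k(t)$ except at $j$ or fewer times in each stage. Continuity of the $\gamma_j$ now yields

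$$H_n^{-1}\operatorname{Var}\sum_{t\le n}Y_t\longrightarrow b^\top\Gamma(s)b.\tag{5}$$

This already proves the untruncated statement.

Split $\{1,\ldots,n\}$ into alternating long and short blocks of lengths $\ell=\lceil H_n^{1/5}\rceil$ and $\ell'=\lceil H_n^{1/6}\rceil$, starting with a long one. Since $k(t)$ is nondecreasing, (4) shows that the sum over the short blocks has variance $O(H_n\ell'/\ell)$. It also shows that the covariances between distinct long blocks total $o(H_n)$.

By the Volkonskii–Rozanov inequality [14], treating the long blocks as independent changes the characteristic function of their sum by at most $16n\alpha_{\ell'}/\ell$. This tends to zero, because $n\le H_n^{1+d/3+o(1)}$. The third absolute moments of the long blocks total at most $C\ell^2H_n=o(H_n^{3/2})$. Lyapounov's theorem thus gives

$$H_n^{-1/2}(U_n-\mathrm EU_n,\,D_n-\mathrm ED_n)\Longrightarrow N(0,\Gamma(s)).$$

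By (5), the squared norms of these vectors are uniformly integrable.

Let $E_n$ be the event that $|U_n-\mathrm EU_n|$ and $|D_n-\mathrm ED_n|$ are at most $\delta H_n$. Uniform integrability gives $\mathrm P(E_n^c)=o(H_n^{-1})$. For small fixed $\delta$ and large $n$, on $E_n$ the ratio $D_n/H_n$ is bounded away from zero, $|f_n-f|\le1$, and

$$f_n-\widetilde f_n=\frac{(U_n-\mathrm EU_n)-\widetilde f_n(D_n-\mathrm ED_n)}{D_n}.$$

Hence $\Delta_n=H_n^{1/2}(f_n-\widetilde f_n)\mathbb I_{E_n}$ converges in distribution to $N(0,\sigma^2(s))$ and has uniformly integrable squares. In particular, $\mathrm E\Delta_n\to0$ and $\mathrm E\Delta_n^2\to\sigma^2(s)$. Expanding $(f_n-f)^2$ on $E_n$ proves (3). ■

The next lemma locates the squared bias. Let

$$T_\rho=\sum_{i,j\ge1}\frac{(ij)^{\rho-1}}{\max(i,j)^{2\rho+1}},\qquad\kappa_\rho=\frac{T_\rho}{2\pi^2(2\rho+1)}.$$

**Lemma 2.3** *The measures $K^{-1}R_K(x)^2\,dx$ on $[0,1]$ converge weakly to $\kappa_\rho\sum'_{p/q}q^{-3}\delta_{p/q}$. Moreover, $\int_0^1|R_K|=o(K^{1/2})$.*

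Proof : We bound the mass near each rational from below, and then check that these bounds exhaust the total mass.

Fix a reduced fraction $p/q$ and $y\in\mathbb R$. Split the sum defining $R_K$ according to the residue of $k$ modulo $q$. Each part is a Riemann sum, and $\sum_{r=0}^{q-1}\psi((rp+z)/q)=\psi(z)$. Therefore

$$\frac qK\,R_K\Big(\frac pq+\frac y{qK}\Big)\longrightarrow\Phi(y):=\int_0^1u^\rho\psi(uy)\,du.\tag{6}$$

The boundedly convergent series $\psi(x)=-\sum_{m\ge1}\sin(2\pi mx)/(\pi m)$, $x\notin\mathbb Z$, gives for $y\ne0$

$$\Phi(y)=-\frac1\pi\sum_{m\ge1}\int_0^\infty\Theta_m(z)\sin(2\pi zy)\,dz,\qquad\Theta_m(z)=\frac{z^\rho}{m^{\rho+2}}\,\mathbb I_{[0,m]}(z).$$

Since $\|\Theta_m\|_2=O(m^{-3/2})$, Plancherel's theorem applies:

$$\int_{\mathbb R}\Phi^2=\frac1{2\pi^2}\sum_{i,j\ge1}\frac{\min(i,j)^{2\rho+1}}{(2\rho+1)(ij)^{\rho+2}}=\kappa_\rho.$$

The function $\Phi^2$ is even. By (6) and Fatou's lemma, the mass of every one-sided neighbourhood of $p/q$ has lower limit at least $\kappa_\rho/(2q^3)$. Thus every weak limit point dominates the announced measure. The total mass of that measure is $\kappa_\rho\zeta(2)/\zeta(3)$, where $\zeta$ is Riemann's function.

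On the other hand, Franel's identity [6] states that $\int_0^1\psi(kx)\psi(lx)\,dx=\gcd(k,l)^2/(12kl)$. It gives

$$\frac1K\int_0^1R_K^2=\frac1{12}\sum_{\gcd(i,j)=1}\frac1{ij}\cdot\frac1K\sum_{h\le K/\max(i,j)}v_{hi}v_{hj}.$$

The general term is bounded by the summable quantity $1/(ij\max(i,j))$. It tends to $(ij)^{\rho-1}\max(i,j)^{-2\rho-1}/(2\rho+1)$, which is homogeneous of degree $-3$. So the total mass tends to

$$\frac{T_\rho}{12(2\rho+1)\zeta(3)}=\kappa_\rho\frac{\zeta(2)}{\zeta(3)},$$

and the weak convergence follows.

Finally, cover the rationals by an open set of measure at most $\epsilon$. The mass of its complement tends to zero. The Cauchy–Schwarz inequality then gives $\limsup K^{-1/2}\int|R_K|\le C\epsilon^{1/2}$. ■

## 3 Convergence of the estimator

Fix a continuous weight $\phi\ge0$ on $\overline B$ and put

$$\mathcal R_n=\mathrm E\int_B\min\{1,(f_n-f)^2\}\,\phi\,d\lambda,\qquad Q(f)=\sum_{i=1}^d\sideset{}{'}\sum_{p/q}\frac1{q^3}\int_{\{s_i=p/q\}}(\partial_if)^2\phi .$$

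The last integral is over a section of $\overline B$, with respect to $(d-1)$-dimensional Lebesgue measure. For $d=1$ it is a point evaluation. The truncation in $\mathcal R_n$ only guards against small denominators in (1).

**Theorem 3.1** *Suppose **(F)**, **(M)**, **(D)** and **(S)** hold. Then*

$$\mathcal R_n=\frac{(\rho+2)^2\kappa_\rho\,Q(f)}{K^3}+\frac{\rho+2}{\rho+d+2}\,\frac{K^d}n\int_B\sigma^2\phi\,d\lambda+o\Big(\frac1{K^3}+\frac{K^d}n\Big).$$

*In particular, if $n_k=\lceil ck^{d+2}\rceil$ with $c>0$, then*

$$\Big(\frac{(d+3)n}c\Big)^{3/(d+3)}\mathcal R_n\longrightarrow\Big(\frac12-\frac{3\zeta(3)}{2\pi^2}\Big)Q(f)+\frac3c\int_B\sigma^2\phi\,d\lambda.\tag{7}$$

*If $\xi_0$ is deterministic, the same holds for the untruncated risk.*

Proof : Expand the square in

$$\frac1K\int_B\Big(\sum_i\partial_if(s)R_K(s_i)\Big)^2\phi(s)\,ds.$$

In the $i$th diagonal term, integrate first over the coordinates other than $s_i$. Lemma 2.3 then shows that the diagonal terms together tend to $\kappa_\rho Q(f)$. Each mixed term is bounded by $CK^{-1}(\int|R_K|)^2=o(1)$. So, by Lemma 2.1,

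$$K^3\int_B(\widetilde f_n-f)^2\phi\,d\lambda\longrightarrow(\rho+2)^2\kappa_\rho Q(f).$$

The expansion follows from Lemma 2.2 and (2). For (7), use $\rho=1$, $n\sim cK^{d+3}/(d+3)$ and $T_1=\sum_m(2m-1)m^{-3}=2\zeta(2)-\zeta(3)$. ■

Notice that $Q(f)>0$ unless $\phi\nabla f$ vanishes identically.

We next show that the order in (7) is not a consequence of **(S)** or of the weights implicit in (1). In the density model, (1) is the case $k_t=k(t)$, $w_t=k(t)^{-d}/H_n$ of the estimators below.

**Theorem 3.2** *Let $X_1,X_2,\ldots$ be independent with density $f\in C^1(\overline B)$, and let $B'\subset B$ be an open box on which $f$ is not constant. There is $c>0$ such that, for all large $n$, all deterministic positive integers $k_1,\ldots,k_n$ and all deterministic real $w_1,\ldots,w_n$ with sum one, the estimator*

$$F_n(s)=\sum_{t=1}^nw_tk_t^d\,\mathbb I_{I_{k_t}(s)}(X_t)$$

*satisfies*

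*a) $\mathrm E\int_{B'}(F_n-f)^2\,d\lambda\ge c\,n^{-3/(d+3)}$;*

*b) $\mathrm E\int_{B'}(F_n-f)^2\,d\lambda\ge c\,n^{-2/(d+2)}$, if the partitions $\Pi_{k_t}$ are embedded.*

Proof : Constants here depend only on $f$ and $B'$. After shrinking $B'$ and relabelling the coordinates, we may suppose that $f$ and $|\partial_1f|$ are bounded away from zero on $B'$. Let $\overline f_k(s)$ be the average of $f$ over $I_k(s)$. For a large integer $m$, put $W=\sum_{k_t>m}|w_t|$. On $B'$,

$$\operatorname{Var}F_n=\sum_tw_t^2\,\overline f_{k_t}\,(k_t^d-\overline f_{k_t})\ge c\,m^d\sum_{k_t>m}w_t^2\ge c\,\frac{m^dW^2}n.\tag{8}$$

Since $|\overline f_k-f|\le C/k$, the bias is

$$\mathrm EF_n-f=u-\theta f+O(W/m),\qquad u=\sum_{k_t\le m}w_t\overline f_{k_t},\quad\theta=\sum_{k_t\le m}w_t\ge1-W.$$

For a), fix a fraction $p/q$ inside the first side of $B'$. The interval $(p/q,\,p/q+1/(qm))$ contains no fraction with denominator at most $m$. So $u$ does not depend on $s_1$ in the slab $\Sigma$ of $B'$ lying over this interval. The slab has width of order $1/m$ and $|\partial_1f|$ is bounded below on it. Therefore

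$$\|\mathrm EF_n-f\|_{L^2(\Sigma)}\ge\big(c(1-W)-CW\big)\,m^{-3/2}.$$

If $W$ is below a small constant, the risk is at least $cm^{-3}$. Otherwise it is at least $cm^d/n$, by (8). Take $m=\lceil n^{1/(d+3)}\rceil$.

For b), $u$ is constant on the cells of a single $\Pi_k$ with $k\le m$. It is then constant on those of $\Pi_{m'}$, where $m'\in[m,2m]$ is a multiple of $k$. Summing over the cells of $\Pi_{m'}$ contained in $B'$ gives

$$\|\mathrm EF_n-f\|_{L^2(B')}\ge\big(c(1-W)-CW\big)\,m^{-1}.$$

Conclude as before, with $m=\lceil n^{1/(d+2)}\rceil$. ■

## 4 Asymptotic distributions

Since the squared bias concentrates on a null set, the estimator does better at typical points than its integrated risk suggests.

**Theorem 4.1** *Suppose **(F)**, **(M)**, **(D)** and **(S)** hold, and $nK^{-d-4}(\log K)^{2+\epsilon}\to0$ for some $\epsilon>0$. Then, for almost every $s\in B$,*

$$H_n^{1/2}(f_n(s)-f(s))\Longrightarrow N(0,\sigma^2(s)).$$

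Proof : Khinchin [11] proved that $\sum_{k\le N}\psi(kx)=O((\log N)^{1+\epsilon/2})$ for almost every $x$. Summation by parts gives $R_K(x)=O((\log K)^{1+\epsilon/2})$. By Lemma 2.1 and (2), $H_n^{1/2}(\widetilde f_n-f)\to0$ almost everywhere. Now apply Lemma 2.2. ■

This covers the choice in (7), so no undersmoothing is needed there, in contrast with Theorem 4.2 of [2]. Exceptional points do occur. By (6) with $y=0$, we have $R_K(p/q)\sim-K/(2q(\rho+1))$. For $d=1$, the bias therefore has order $1/K$ at each rational where $f'\ne0$.

We finish with the pace at which the typical bias and the random error balance.

**Theorem 4.2** *Suppose **(F)**, **(M)** and **(D)** hold, and $n_k=\lceil ck^{d+3}/\log^2(k+1)\rceil$ with $c>0$. Let $S$ be a random point of $B$ that has a density and is independent of the sample. Then $K^2/\log K\asymp n^{2/(d+4)}(\log n)^{-d/(d+4)}$, and*

$$\frac{K^2}{\log K}\,(f_n(S)-f(S))\Longrightarrow\frac{2\sigma(S)}{\sqrt c}\,\mathcal N+\frac4{3\sqrt3\,\pi}\Big(\sum_{i=1}^d|\partial_if(S)|\Big)\,\mathcal C,$$

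*jointly with $S$. Here $\mathcal N$ is standard gaussian, $\mathcal C$ is standard Cauchy, and $S,\mathcal N,\mathcal C$ are independent.*

Proof : Put $L=\log K$. Condition **(S)** holds with $\rho=2$, and (2) gives $H_n\sim cK^4/(4L^2)$ and the order of $K^2/L$. We shall prove that, for every real $t$ and $\phi\in L^1(0,1)$,

$$\int_0^1\phi(x)\,e^{\mathrm itR_K(x)/L}\,dx\longrightarrow e^{-|t|/(3\sqrt3\pi)}\int_0^1\phi.\tag{9}$$

Sums of product functions are dense in $L^1(B)$. So (9) implies that the variables $R_K(S_i)/L$ converge, jointly with $S$, to Cauchy variables of scale $1/(3\sqrt3\pi)$, independent of each other and of $S$. Conditionally on $S$, Lemma 2.2 supplies the gaussian term. Lemma 2.1 then gives the theorem, since the scales of independent Cauchy variables add.

To prove (9), write

$$R_K(x)=-\sum_{m\ge1}\frac{G(mx)}{\pi m},\qquad G(\theta)=\sum_{k=1}^Kv_k\sin2\pi k\theta.$$

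Summation by parts gives

$$2\sin(\pi\theta)\,G(\theta)=-\cos((2K+1)\pi\theta)+\sum_{k=1}^K(v_k-v_{k-1})\cos((2k-1)\pi\theta).$$

By **(S)**, $|v_k-v_{k-1}|\le C/K$ and $\sum_k|v_k-v_{k-1}-2k/K^2|\to0$. The last sum in the display is therefore bounded, and equals $o(1)+O(1/(K\|\theta\|))$, where $\|\theta\|$ is the distance from $\theta$ to $\mathbb Z$. Hence

$$|G(\theta)|\le\frac C{\|\theta\|},\qquad2\pi\theta\,G(\theta)=-\cos(2\pi K\theta)+o(1)\quad\text{if }\theta\to0,\ K|\theta|\to\infty.\tag{10}$$

Fix $\epsilon\in(0,1/2)$ and let $K$ be large. Constants in Steps 1 and 2 do not depend on $\epsilon$.

*Step 1: localization.* Put $M_*=K/(4\epsilon L)$ and $N_m=\lceil\epsilon Lm\rceil$, so that $N_m\le K/2$ for $m\le M_*$. Define

$$\chi_N(\theta)=\Big(\frac{\sin\pi N\theta}{N\sin\pi\theta}\Big)^2,\qquad P_K(x)=-\sum_{m\le M_*}\frac{(G\chi_{N_m})(mx)}{\pi m}.$$

We claim that

$$\|R_K-P_K\|_2\le C\epsilon^{1/2}L.\tag{11}$$

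The solutions of $mk=m'k'$ are

$$k=hi,\quad k'=hj,\quad m=rj,\quad m'=ri,\qquad\gcd(i,j)=1.\tag{12}$$

For fixed $i,j$, the sum of $1/(mm')$ over those $r$ with $m,m'\ge M$ is at most $2/(M\max(i,j))$. If $k,k'\le K$, then $h$ takes at most $K/\max(i,j)$ values. Consequently, whenever $|b_{m,k}|\le1$,

$$\Big\|\sum_{m\ge M}\sum_{k\le K}\frac{b_{m,k}}m\sin2\pi mkx\Big\|_2^2\le\frac{CKL}M.\tag{13}$$

This disposes of the terms $m>M_*$ in (11).

The Fourier coefficients of $\chi_N$ are nonnegative, have sum one, and vanish outside $(-N,N)$. So the $k$th sine coefficient of $G(1-\chi_{N_m})$ is $O(N_m/K)$ for $k\le K-N_m$, is $O(1)$ for $|k-K|<N_m$, and is zero otherwise. Group the $m\le M_*$ into dyadic blocks $M\le m<2M$, and put $N=4\epsilon LM\ge N_m$.

By (13), the coefficients of the first kind contribute a norm at most $C(N/K)(KL/M)^{1/2}$ in each block. These bounds sum to $O(\epsilon^{1/2}L)$.

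For the second kind, the frequencies $mk$ lie in $[MK/2,3MK]$, so each block is orthogonal to all but boundedly many others. Within a block we count the solutions (12). There are $O(MN)$ with $i=j=1$. If $i>j$, then $i<2M$ and $h\ge K/(2i)$, so $i-j\le4iN/K$. There are at most $2M/i$ values of $r$ and $1+2N/i$ values of $h$. The squared norm of the block is thus at most

$$\frac C{M^2}\Big(MN+\frac{MN}K(M+NL)\Big)\le C\Big(\epsilon L+\frac{\epsilon^2L^3M}K\Big).$$

Summing over the blocks gives $O(\epsilon L^2)$, which proves (11).

*Step 2: reduction to continued fractions.* Let $x=[0;a_1,a_2,\ldots]$ be uniform on $(0,1)$, with convergents $p_j/q_j$, $j\ge0$. We use four classical facts; see [8].

- (Legendre) If $|x-p/q|<1/(2q^2)$, then $p/q$ is a convergent.
- (Lévy) $j^{-1}\log q_j\to\pi^2/(12\log2)$ almost surely.
- (Gauss–Kuzmin–Lévy) For some $c_0>0$, uniformly in all variables,
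$$\mathrm P(a_{j+h}=a\mid a_1,\ldots,a_j)=(1+O(e^{-c_0h}))\log_2\Big(1+\frac1{a(a+2)}\Big).$$
- With $\vartheta=q_{j-1}/q_j$ and $z=[0;a_{j+2},a_{j+3},\ldots]$,
$$x=\frac{p_j}{q_j}+\frac{(-1)^j}{q_j^2(a_{j+1}+z+\vartheta)}.\tag{14}$$
Given $a_1,\ldots,a_j$, the pair $(a_{j+1},z)$ has density $(1+\vartheta)(a+z+\vartheta)^{-2}$ on $\mathbb N\times(0,1)$.

Put $A=\epsilon^{-2}$, $\tau=\epsilon^4$ and $J=\lfloor12(1-\tau)L\log2/\pi^2\rfloor$. By the last fact, $a_{j+1}\ge L/(3A)$ has conditional probability at most $6A/L$ given the preceding digits. For fixed $\epsilon$, the number $\Xi$ of such $j\le J$ therefore has bounded moments of every order.

Call $m$ *resonant* if $Lm\|mx\|\le A$. By (10) and $\chi_N(\theta)\le(2N\|\theta\|)^{-2}$, the sum of the absolute values of the nonresonant terms of $P_K$ has mean at most

$$C\sum_{m\le M_*}\frac{(Lm/A)^2}{mN_m^2}\le C\epsilon^2L.\tag{15}$$

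Also, $\mathrm P(Lm\|mx\|\le y)\le2y/(Lm)$. Together with Lévy's theorem, this shows that the following hold outside an event of probability $C\epsilon^2+o(1)$:

- $K^{1-2\tau}\le q_J\le K^{1-\tau/2}$;
- no $m\in[K^{1-2\tau},K]$ is resonant;
- $Lm\|mx\|\ge1/A$ for all $m\le K$.

Put $y_j=Lq_j(q_jx-p_j)$. When these three properties hold, Legendre's theorem shows that the resonant $m\le M_*$ are exactly the $m=lq_j$ with $j\le J$ and $l^2|y_j|\le A$. For $j\le J$ and $l^2|y_j|\le2A$, (10) shows that the term of $P_K/L$ with $m=lq_j$ equals $\Psi_l(y_j,Kq_jx)+o(1)$ uniformly, where

$$\Psi_l(y,\theta)=\frac{\cos2\pi l\theta}{2\pi^2l^2y}\Big(\frac{\sin\pi\epsilon l^2y}{\pi\epsilon l^2y}\Big)^2.$$

Choose an even continuous $\omega$ with values in $[0,1]$, equal to one for $1/A\le|y|\le A$ and to zero outside $1/(2A)<|y|<2A$. Set

$$\Psi(y,\theta)=\omega(y)\sum_{l\ge1}\omega(l^2y)\Psi_l(y,\theta),\qquad W_K=\sum_{j\le J}\Psi\Big(\frac{(-1)^jL}{a_{j+1}},\,Kq_jx\Big).$$

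The terms with $A<l^2|y_j|\le2A$ are nonresonant, so they are covered by (15). By (14), $y_j=(-1)^jL/(a_{j+1}+O(1))$. Since $\Psi$ is uniformly continuous, replacing $y_j$ by $(-1)^jL/a_{j+1}$ costs $o(1)\,\Xi$. With (11), we obtain

$$\limsup_{K\to\infty}\mathrm E\min\{1,|R_K/L-W_K|\}\le C\epsilon^{1/2}.\tag{16}$$

*Step 3: the Poisson limit.* Condition on fixed values of finitely many initial digits. Constants may now depend on these, on $\epsilon$ and on $t$. Let $u=e^{\mathrm it\Psi}-1$. We claim that

$$\mathrm Ee^{\mathrm itW_K}\longrightarrow\exp\Big(\frac{6(1-\tau)}{\pi^2}\int_{\mathbb R}\int_0^1u(y,\theta)\,d\theta\,dy\Big).\tag{17}$$

With $X_j=u((-1)^jL/a_{j+1},Kq_jx)$,

$$\mathrm Ee^{\mathrm itW_K}=\sum_{r\ge0}\ \sum_{j_1<\cdots<j_r\le J}\mathrm E(X_{j_1}\cdots X_{j_r}).$$

A nonzero $X_j$ requires $L/(2A)<a_{j+1}<2AL$, so the $r$th inner sum is bounded by $C^r/r!$. It thus suffices to treat a fixed $r$. By uniform approximation, we may replace $u$ by a finite sum $\sum_lu_l(y)e^{2\pi\mathrm il\theta}$, with continuous $u_l$ vanishing outside $1/(2A)<|y|<2A$. Fix frequencies $l_1,\ldots,l_r$ for the $r$ factors.

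Suppose first that they are all zero. Tuples with $j_1\le\sqrt L$, or with two indices within $\sqrt L$ of each other, contribute $O(L^{-1/2})$. For the others, apply the Gauss–Kuzmin–Lévy estimate to each factor in turn. A factor contributes $(L\log2)^{-1}(\int_0^\infty u_0(\pm y)\,dy+o(1))$, the sign being given by the parity of its index. The sum therefore tends to

$$\frac1{r!}\Big(\frac{6(1-\tau)}{\pi^2}\int_{\mathbb R}u_0\Big)^r.$$

It remains to show that every other choice of frequencies contributes $o(1)$. Let $i$ be the last index with $l_i\ne0$, and write $j=j_i$. We may impose $q_j\le K^{1-\tau/2}$, at a total cost of at most $C\,\mathrm E(\Xi^r;\,q_J>K^{1-\tau/2})=o(1)$.

Sum first over $j_{i+1},\ldots,j_r$. The corresponding factors produce a function of $z=[0;a_{j+2},\ldots]$ alone. Its norm in $L^2(0,1)$ is bounded, by the moment bound on the number of large digits.

Now condition on $a_1,\ldots,a_j$. If the earlier factors do not vanish, then $q_j\ge Lq_{j_h}/(2A)$ for all $h<i$. So the total frequency $K\sum_{h\le i}l_hq_{j_h}$ has modulus at least $Kq_j/2$. By (14) and the Cauchy–Schwarz inequality, the conditional expectation is at most a constant times the $L^2(0,1)$ norm of

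$$z\longmapsto\sum_a\frac{u_{l_i}((-1)^jL/a)}{(a+z+\vartheta)^2}\exp\Big(\frac{2\pi\mathrm i\Lambda}{a+z+\vartheta}\Big),\qquad\text{where }|\Lambda|\ge\tfrac12K^{\tau/2}.$$

Only $a\asymp L$ occur. In the squared norm, the diagonal terms total $O(L^{-3})$. A term with $a\ne a'$ has a monotone amplitude of size $O(L^{-4})$, and its phase has a monotone derivative of modulus at least $|\Lambda|L^{-3}/C$. Integration by parts bounds it by $C/(L|\Lambda|)$. There are $O(L^2)$ such terms, so the norm is $O(L^{-3/2})$.

The sum of the moduli of the earlier factors over $j_1,\ldots,j_{i-1}$ has bounded mean, and $j$ takes $O(L)$ values. The contribution is therefore $O(L^{-1/2})$. This proves (17).

Finally, let $\epsilon\to0$. The function $\Psi$ is odd in $y$ and satisfies $|\Psi|\le1/(12|y|)$. It tends to $B_2(\theta)/(2y)$, where $B_2(\theta)=\theta^2-\theta+1/6$ on $[0,1]$. By dominated convergence, the exponent in (17) tends to

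$$-\frac6{\pi^2}\int_0^1\!\!\int_{\mathbb R}\Big(1-\cos\frac{tB_2(\theta)}{2y}\Big)dy\,d\theta=-\frac{3|t|}\pi\int_0^1|B_2|=-\frac{|t|}{3\sqrt3\,\pi}.$$

Together with (16), this proves (9) when $\phi$ is the indicator of a set defined by prescribing finitely many initial digits. Such indicators span a dense subspace of $L^1(0,1)$, which completes the proof. ■
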